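# Quasi-Polynomial Restricted Boltzmann Machines for Weakly Perturbed Topological Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) give exact wave functions for many solvable topological models. We prove that a large class of these representations survives every sufficiently weak local perturbation, with no symmetry or sign condition. The unperturbed state must be a product of few-body phases and constraints, and must obey a local exchange identity. For $n$ qubits on a $D$-dimensional torus, size $\exp[O(\ln^{D+\eta}(n/\varepsilon))]$ then suffices for error $\varepsilon$, for every $\eta>0$. This covers a ground-state basis of the toric code, the double semion model and Haah's code, one ground state of every Kitaev quantum double, and the CZX and local hypergraph states. For twisted $\mathbb Z_2^k$ doubles, a sum of $4^k$ RBMs approximates every ground state. We also prove two lower bounds for error measured in relative entropy, with a notion of size that includes the magnitude of the parameters. The exponent $D$ is optimal for $D\ge2$. Moreover, after idle qubits are added, an arbitrarily weak perturbation of the non-abelian twisted $\mathbb Z_2^3$ double forces a single RBM to have size $e^{\Omega(\sqrt n)}$ for every ground state.

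---

***Introduction.—*** Neural networks are now widely used as variational wave functions [1]. The RBM is the basic example, and its amplitudes can be evaluated directly. The evidence that it can describe topological order comes from exact constructions. These began with graph states and the toric code [2,3]. Lu, Gao and Duan [4] extended them to the double semion, twisted quantum doubles, Haah's code and several symmetry protected states. Every ground state of the toric code is also an RBM state [5].

These constructions apply where the wave function is already known. A variational method is needed once a field or an interaction is added, and Ref. [4] proposed its results as a guide to such studies. Networks designed for perturbed toric codes perform well numerically [6,7]. To our knowledge, however, it has not been proved that small RBMs exist throughout a neighborhood of any model with intrinsic topological order. Perturbation theory does not settle this. A typical configuration of the perturbed state violates a finite density of constraints, so its unperturbed amplitude is zero. The terms that make it nonzero can also cancel. One therefore cannot simply expand the logarithm of the wave function.

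In this paper we prove such a stability theorem. We first show, using two copies of the state, that a weak perturbation keeps measurement-induced entanglement short-ranged. We then convert this property into a product formula for the amplitudes, including their nonlocal signs. Finally we show that the resulting cost is nearly optimal, and that some exact representations do not survive.

The closest earlier result is due to Yang, Soleimanifar, Bergamaschi and Preskill [8]. Assuming decay of conditional correlations, they approximate the probabilities $|\Psi|^2$ by quasi-polynomial feed-forward networks. Here the decay is proved, the phases are included, and the network is an RBM. Paul *et al.* [9] give an RBM criterion in terms of the Walsh spectrum of $\ln\Psi$, and convergent expansions of $\ln\Psi$ near suitable product states go back to Kirkwood and Thomas [10]. Zhang and Gopalakrishnan [11] study stability of the Markov property under weak decoherence. Deep Boltzmann machines represent far more states [3,12], but their amplitudes are in general hard to evaluate.

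***RBM state.—*** An RBM with $m$ hidden neurons and complex parameters defines

$$\Phi(v)=e^{a\cdot v}\prod_{j=1}^m\bigl(1+e^{\theta_j(v)}\bigr),\qquad \theta_j(v)=b_j+\sum_iW_{ij}v_i,\qquad v\in\{0,1\}^n. \tag{1}$$

Its *size* is the least $S\ge n$ such that $m\le S$, every parameter has modulus at most $S$, and $\|\Phi\|\ge e^{-S}$. Write $P_\Phi=|\Phi|^2/\|\Phi\|^2$. We compare $\Phi$ with a unit vector $\Psi$ in two ways. The *norm error* is $\min_{z\in\mathbb C}\|z\Phi-\Psi\|$. The *relative entropy error* is $\mathrm{KL}(P_\Psi\|P_\Phi)$.

The qubits sit on $\Lambda=(\mathbb Z/L)^D$, a fixed number per site. We use the $\ell^\infty$ distance and write $A^{+r}$ for the $r$-neighborhood of a set $A$. Throughout, $L$ is large and constants do not depend on $L$.

A state is *$\nu$-body flat* if it is proportional to a product of functions of at most $\nu$ bits, each with values of modulus 0 or 1. Here $\nu$ is a constant. The bits of one factor may be far apart. If they always lie within a bounded distance, the state is *locally flat*.

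A state $\Psi_0$ has the *exchange property* if there is a constant integer $r_0\ge1$ such that

$$\Psi_0(x,y,z)\,\Psi_0(x',y,z')=\Psi_0(x',y,z)\,\Psi_0(x,y,z') \tag{2}$$

for every partition $\Lambda=X\cup Y\cup Z$ with $X$ inside a ball of radius $L/4$ and $\mathrm{dist}(X,Z)>r_0$. In words, measuring $Y$ leaves $X$ and $Z$ unentangled. Every locally flat state satisfies Eq. (2), because no factor touches both $X$ and $Z$.

***Perturbed ground states.—*** Let $H_0$ be a frustration-free sum of commuting finite-range projectors, with ground projector $\Pi$. We call $H_0$ *stable* if it obeys the two topological order conditions of Ref. [13]. For every operator $O$ on a cube of side up to a fixed fraction of $L$, they require that $\Pi O\Pi\propto\Pi$, and that $O\Pi=0$ implies $O\Pi'=0$. Here $\Pi'$ is the ground projector of the terms in a fixed-width neighborhood of the cube.

Fix $\mu>0$. A perturbation of *strength* $\lambda$ is a sum $V=\sum_{x,r}V_{x,r}$ of Hermitian terms on the balls $\{x\}^{+r}$, with $\|V_{x,r}\|\le\lambda e^{-\mu r}$. We write $\delta(r)$ for any quantity bounded by $C_\alpha e^{-r^\alpha}$ for every $\alpha<1$, uniformly in $L$. Its value may change from line to line. We use three known facts.

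**(F1)** [13] If $H_0$ is stable and $\lambda$ is below a constant, then for $0\le s\le1$ the lowest $\operatorname{rank}\Pi$ eigenvalues of $H_0+sV$ are separated from the rest by at least $1/2$. Their splitting vanishes as $L\to\infty$. As usual, we call their span the ground space.

**(F2)** [14] The quasi-adiabatic unitary $U$ maps the ground space of $H_0$ onto that of $H=H_0+V$. It is generated over $0\le s\le1$ by $\sum_{x,r}G_{x,r}(s)$, where $G_{x,r}(s)$ is Hermitian, acts on $\{x\}^{+r}$, and satisfies

$$\|G_{x,r}(s)\|\le O(\lambda)\,\tau(r),\qquad \tau(r)=e^{-cr/\ln^2(r+2)}. \tag{3}$$

**(F3)** Let $U_\Gamma$ be generated by the terms with $x\in\Gamma$. If $Q$ is a box with sides at most $2r$ and disjoint from $\Gamma$, then $U_{\Gamma\cup Q}U_\Gamma^\dagger$ is within $\delta(r)$ of a unitary on $Q^{+r}$. Indeed, its generator consists of the terms centered in $Q$, evolved for at most unit time by the terms centered in $\Gamma$. The Lieb–Robinson bound [14] localizes this generator to $Q^{+r}$ with error $\delta(r)$.

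***Stability of measurement-induced entanglement.—*** The exchange property survives in an approximate form.

**Theorem 1.** *Let the unit vector $\Psi_0$ have the exchange property, and let the generator obey Eq. (3) with $\lambda$ below a constant. Let $\Gamma\subseteq\Lambda$ and $r\le L/12$. Let $A$ lie in a ball of radius $2r$, and put $B=A^{+r}\setminus A$. Then there are unit vectors $\alpha_b$ on $A$, one for each configuration $b$ of $B$, such that*

$$\Bigl\|\Bigl(1-\sum_b|\alpha_b\rangle\langle\alpha_b|\otimes|b\rangle\langle b|\Bigr)U_\Gamma\Psi_0\Bigr\|\le\delta(r).$$

The proof is in Appendix A. Entanglement after the measurement is detected by swapping $A$ between two copies with the same outcome $b$. We expand the perturbation in both copies. A term is invariant under the swap unless it contains a long connected chain of gates, as in classical disagreement percolation [15]. The two copies supply exactly the Born weight, so we never divide by a small amplitude. Long chains are controlled by a hierarchy of bad blocks, a device from fault tolerance [16].

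***RBM representation of perturbed ground states.—*** The following is our main result.

**Theorem 2.** *Let $H_0$ be stable, and let $\Psi_0$ be a normalized ground state with the exchange property. There is $\lambda_0>0$ such that the following holds for every perturbation of strength at most $\lambda_0$, every $\eta>0$ and every $0<\varepsilon<1/2$. Put $\Psi=U\Psi_0$.*

*(a) If $\Psi_0$ is $\nu$-body flat, an RBM of size at most*

$$\exp\bigl[C_\eta\ln^{D+\eta}(n/\varepsilon)\bigr]$$

*approximates $\Psi$ within $\varepsilon$, both in norm and in relative entropy. If $\Psi_0$ is a linear combination of $K=O(1)$ normalized flat states with bounded coefficients, a linear combination of $K$ such RBMs does the same.*

*(b) If $\Psi_0$ is $\nu$-body flat, an RBM with at most $n^\nu\exp[C_\eta\ln^{D+\eta}(1/\varepsilon)]$ hidden neurons has energy at most $\langle\Psi|H|\Psi\rangle+\varepsilon n$. If $\Psi_0$ is locally flat, $n^\nu$ can be replaced by $n$.*

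For comparison with (b), cutting the lattice into independent blocks uses $\exp[O(\varepsilon^{-D})]$ neurons per site.

The proof is in Appendix B. We switch on the perturbation one block at a time, as in patching algorithms for Gibbs states [17]. Theorem 1 lets us replace each step by a random classical move, weighted by a ratio of amplitudes. This is a complex version of annealed importance sampling [18]. A single realization is already accurate, and it has the form

$$\Phi(v)=\Psi_0(\pi(v))\prod_tf_t(v). \tag{4}$$

Each $f_t$, and each output bit of the map $\pi$, depends only on a ball of nearly logarithmic radius. One may think of $\pi$ as a decoder that removes virtual excitations. All nonlocal signs are then supplied by the solvable wave function.

***Optimality of the cost.—*** The bound in Theorem 2(a) cannot be made polynomial, even near a product state.

**Theorem 3.** *Let $D\ge2$. There are an on-site $H_0$ with a unique, locally flat ground state, and finite-range perturbations whose strength tends to zero as $n\to\infty$, with the following property. Every RBM that approximates the perturbed ground state with relative entropy error at most $\sqrt n$ has size at least*

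$$\exp\bigl[c(\ln n/\ln\ln n)^D\bigr].$$

These perturbations depend on $n$ and are not translation invariant. The proof, in Appendix D, uses the cancellations mentioned in the introduction. The amplitude of one virtual excitation is made a sum of many terms with fluctuating signs. Its logarithm then correlates with an inner-product function. Such functions also underlie the network lower bounds of Refs. [19,20]. We now apply Theorem 2 to the three kinds of order considered in Ref. [4].

***Fracton topological order.—*** In a CSS code with local checks, the uniform superposition of all strings that satisfy the $Z$ checks is locally flat. Logical $Z$ operators multiply it by single-bit signs and produce an orthonormal basis of locally flat ground states. Haah's code is a stable CSS code [21]. Its weakly perturbed ground space therefore has an orthonormal basis of states approximated by RBMs of size $\exp[O(\ln^{3+\eta}(n/\varepsilon))]$. The same argument applies to the toric code, with exponent $2+\eta$.

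***Intrinsic topological order.—*** Kitaev's quantum double is stable for every finite group [22]. Encode the group elements in qubits and penalize unused labels. The uniform superposition of all flat connections is then a locally flat ground state, so Theorem 2 applies to it. The group may be non-abelian.

The twisted doubles of $\mathbb Z_2^k$ [23] are also stable [24], but their signs are nonlocal. Appendix C shows that every ground state has the exchange property and is a combination of $4^k$ three-body flat states. Hence every weakly perturbed ground state is approximated by a sum of $4^k$ RBMs. For the double semion, an orthonormal basis is approximated by single RBMs.

The sum cannot always be avoided. The configurations of these models fall into $4^k$ flux sectors on the torus. Let $p$ be the distribution of the sector in a ground state, and let $\mathsf H$ denote Shannon entropy.

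**Theorem 4.** *Take a twisted or untwisted $\mathbb Z_2^k$ double on the triangulated $L\times L$ torus. For each edge qubit, add two idle qubits pinned to $|0\rangle$. For every $\lambda>0$ there are a translation-invariant on-site unitary $\mathcal U$ and a constant $c>0$ with these properties. The difference $\mathcal UH_0\mathcal U^\dagger-H_0$ has finite range and strength at most $\lambda$. For every ground state $\Psi=\mathcal U\Psi_0$ and every RBM $\Phi$ of size at most $e^{cL}$,*

$$\mathrm{KL}(P_\Psi\|P_\Phi)\ge k\ln4-\mathsf H(p)-o(1),$$

*where $p$ is the sector distribution of $\Psi_0$.*

Thus the exact toric code representations of definite flux [5] are fine-tuned in relative entropy. Those with equal sector weights, used above, are stable. For the non-abelian twist of $\mathbb Z_2^3$, only 22 of the 64 sectors carry a ground state [25]. The error is then at least $\ln(64/22)-o(1)$ for *every* ground state. Ref. [26] shows that locally indistinguishable states obstruct learning. Theorem 4 concerns representation, and it allows arbitrary nonlocal hidden neurons.

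***Symmetry protected topological order.—*** Hypergraph states with hyperedges of bounded diameter are locally flat. So is the CZX state, which is a product of plaquette GHZ states [27]. In each case the commuting terms fix the unique ground state locally, so $H_0$ is stable. Theorem 2 applies whether or not the perturbation respects the protecting symmetry.

***Discussions.—*** For the models above, RBM representability holds on a neighborhood of the solvable point whose radius does not shrink with the system. The cost becomes quasi-polynomial, and on a torus the choice of ground state matters. Equation (4) suggests a variational ansatz that places a local decoder in front of the exact wave function, close in spirit to the architecture of Ref. [7].

Several limits remain. We prove that the networks exist, but not that training finds them. The threshold $\lambda_0$ need not reach the phase boundary. The AKLT state in the basis of Ref. [4] violates Eq. (2), as do some stabilizer states, and these are not covered. Theorems 3 and 4 concern relative entropy, and we do not know whether they hold at constant norm error.

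**References**

[1] G. Carleo and M. Troyer, Science 355, 602 (2017).
[2] D.-L. Deng, X. Li and S. Das Sarma, arXiv:1609.09060.
[3] X. Gao and L.-M. Duan, Nat. Commun. 8, 662 (2017).
[4] S. Lu, X. Gao and L.-M. Duan, arXiv:1810.02352.
[5] P. Chen, B. Yan and S. X. Cui, arXiv:2407.01451.
[6] A. Valenti, E. Greplova, N. H. Lindner and S. D. Huber, Phys. Rev. Research 4, L012010 (2022).
[7] D. S. Kufel *et al.*, Phys. Rev. Lett. 135, 056702 (2025).
[8] T.-H. Yang, M. Soleimanifar, T. Bergamaschi and J. Preskill, arXiv:2410.23152.
[9] N. Paul, K. Chen, J. K. Jiang, H. Zhao and D. Luo, arXiv:2610.00505.
[10] J. R. Kirkwood and L. E. Thomas, Commun. Math. Phys. 88, 569 (1983).
[11] Y. F. Zhang and S. Gopalakrishnan, arXiv:2511.01976.
[12] Y. Huang and J. E. Moore, arXiv:1701.06246.
[13] S. Bravyi, M. B. Hastings and S. Michalakis, J. Math. Phys. 51, 093512 (2010).
[14] M. B. Hastings and X.-G. Wen, Phys. Rev. B 72, 045141 (2005); S. Bachmann, S. Michalakis, B. Nachtergaele and R. Sims, Commun. Math. Phys. 309, 835 (2012); B. Nachtergaele, R. Sims and A. Young, J. Math. Phys. 60, 061101 (2019).
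[15] J. van den Berg, Commun. Math. Phys. 152, 161 (1993).
[16] P. Gács, J. Comput. Syst. Sci. 32, 15 (1986); D. Aharonov and M. Ben-Or, arXiv:quant-ph/9906129.
[17] F. G. S. L. Brandão and M. J. Kastoryano, Commun. Math. Phys. 365, 1 (2019).
[18] R. M. Neal, Stat. Comput. 11, 125 (2001).
[19] J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel, Adv. Neural Inf. Process. Syst. 26 (2013).
[20] T. Wang, arXiv:2604.03294.
[21] J. Haah, Phys. Rev. A 83, 042330 (2011); Commun. Math. Phys. 324, 351 (2013).
[22] A. Kitaev, Ann. Phys. 303, 2 (2003); S. X. Cui *et al.*, Quantum 4, 331 (2020).
[23] Y. Hu, Y. Wan and Y.-S. Wu, Phys. Rev. B 87, 125114 (2013).
[24] Y. Qiu and Z. Wang, arXiv:2004.11982.
[25] M. de Wild Propitius, arXiv:hep-th/9511195.
[26] T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko and T. H. Hsieh, arXiv:2602.11262.
[27] X. Chen, Z.-X. Liu and X.-G. Wen, Phys. Rev. B 84, 235141 (2011).

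## Appendix A: Detailed derivation of the bound on measurement-induced entanglement

**Two copies.** In this appendix $\Psi=U_\Gamma\Psi_0$. For a vector $\Xi$ on two copies of the system, define the seminorm

$$\|\Xi\|_B=\sum_b\bigl\|\langle b,b|\Xi\rangle\bigr\|.$$

Cauchy–Schwarz gives $\|\xi\otimes\xi'\|_B\le\|\xi\|\|\xi'\|$. Let $F_X$ swap the two copies of a region $X$. The swap $F_A$ preserves the seminorm.

Let $\psi_b=\langle b|\Psi\rangle$ have squared Schmidt coefficients $q_1\ge q_2\ge\dots$ between $A$ and the remaining sites, with sum $q$. Then

$$\|(1-F_A)\psi_b\otimes\psi_b\|^2=2\Bigl(q^2-\sum_iq_i^2\Bigr)\ge2q(q-q_1)\ge(q-q_1)^2.$$

Choose $\alpha_b$ to be a leading Schmidt vector. The squared error in Theorem 1 is the sum of $q-q_1$ over $b$. So it suffices to prove

$$\|(1-F_A)\Psi\otimes\Psi\|_B\le\delta(r). \tag{A1}$$

Replacing $\Psi$ by a unit vector $\Psi'$ changes the left side by at most $4\|\Psi-\Psi'\|$.

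**Gates and scales.** By the Trotter formula, we may assume that $U_\Gamma$ is a finite ordered product of unitary gates $g_j$, provided our bounds do not depend on their number. We call the ball $\{x_j\}^{+r_j}$ on which $g_j$ acts its support. After decreasing $c$ in $\tau$, Eq. (3) gives

$$\sum_{j:\,x_j=x,\ r_j\ge s}w_j\le O(\lambda)\tau(s),\qquad w_j=2\|g_j-1\|. \tag{A2}$$

Define

$$m_\ell=\ell+8,\qquad M_\ell=4^{D+1}m_\ell,\qquad R_0=2r_0,\qquad R_\ell=M_\ell R_{\ell-1}.$$

The *level* of a gate is the least $\ell$ with $2r_j+r_0\le R_\ell$. Two gates are *adjacent* if their supports are within distance $r_0$. Adjacent gates of level at most $\ell$ have centers within distance $R_\ell$.

We may assume $r\ge4R_0$. Let $\ell_*$ be the largest level with $4R_{\ell_*}\le r$. Since $R_\ell\ge\ell!$, we have $R_{\ell_*}=r^{1-o(1)}$. Delete every gate of level above $\ell_*$ whose support meets $A\cup B$. A deleted gate has radius at least $R_{\ell_*}/4$, and at least the distance from its center to $A\cup B$. By Eq. (A2), the deletion changes $\Psi$ by $\delta(r)$.

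**Expansion.** Write $g_j\otimes g_j=1+h_j$, so that

$$h_j=(g_j-1)\otimes g_j+1\otimes(g_j-1).$$

For a set $J$ of gates, let $h_J$ be the ordered product of its $h_j$. For a function $f$ of $J$, put

$$\Xi[f]=\sum_Jf(J)\,h_J\,\Psi_0\otimes\Psi_0 .$$

Then $\Xi[1]=\Psi\otimes\Psi$. Expand $f$ uniquely as $f(J)=\sum_I\hat f(I)\,\mathbf 1[I\subseteq J]$, and set

$$\|f\|_w=\sum_I|\hat f(I)|\prod_{j\in I}w_j.$$

This norm is multiplicative for functions that depend on disjoint sets of gates.

For $f=\mathbf 1[I\subseteq J]$, the sum defining $\Xi[f]$ is one ordered product, with $h_j$ for $j\in I$ and $g_j\otimes g_j$ elsewhere. It gives $2^{|I|}$ product vectors, each of norm at most $\prod_{j\in I}\|g_j-1\|$. Consequently, for every $f$,

$$\|\Xi[f]\|_B\le\|f\|_w. \tag{A3}$$

**Bad cubes.** Tile $\{0,\dots,L-1\}^D$ by nested cubes of sides $R_\ell$, truncating the last cube in each direction. A ball of radius $R_\ell$ on the torus meets at most $4^D$ cubes of level $\ell$. Given $J$, call a level-$\ell$ cube *bad* if either condition holds:

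- It contains the center of a level-$\ell$ gate of $J$.
- $\ell\ge1$, and it contains at least $m_\ell$ bad cubes of level $\ell-1$.

**Lemma 5.** *For small $\lambda$, the indicator that a given level-$\ell$ cube is bad has $\|\cdot\|_w$ norm at most $\exp(-R_\ell^{1-o(1)})$.*

*Proof.* Let $p_\ell$ be the largest such norm. Let $s_\ell$ be the largest total weight of the level-$\ell$ gates centered in one level-$\ell$ cube. Equation (A2) gives

$$s_0=O(\lambda),\qquad s_\ell\le O(\lambda)R_\ell^D\,\tau(R_{\ell-1}/4).$$

The indicator of the first condition has norm at most $e^{s_\ell}-1\le2s_\ell$ for small $\lambda$.

The indicator that at least $m$ of $N$ events occur equals

$$\sum_{i\ge m}(-1)^{i-m}\binom{i-1}{m-1}e_i,$$

where $e_i$ is the $i$-th elementary symmetric polynomial of their indicators. Suppose that the events depend on disjoint sets of gates and have norms at most $p\le1/(2N)$. Then this expression has norm at most $\sum_{i\ge m}2^{i-1}(Np)^i/i!\le(2Np)^m$.

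Distinct subcubes depend on disjoint sets of gates, and none of them depends on a level-$\ell$ gate. Therefore, whenever $2M_\ell^Dp_{\ell-1}\le1$,

$$p_\ell\le(2M_\ell^Dp_{\ell-1})^{m_\ell}+4s_\ell. \tag{A4}$$

Put $E_\ell=m_\ell E_{\ell-1}/4$, so $E_\ell\ge2^\ell E_0$. Choose $E_0\ge1$ so large that $2M_\ell^D\le e^{E_{\ell-1}/2}$ for all $\ell\ge1$. We have

$$E_\ell=(E_0/R_0)\,4^{-(D+2)\ell}R_\ell=R_\ell^{1-o(1)}.$$

On the other hand, $-\ln\tau(R_{\ell-1}/4)\ge R_\ell/\mathrm{poly}(\ell)$, because $\ln R_\ell=O(\ell\ln(\ell+1))$. Thus $s_\ell e^{E_\ell}=O(\lambda)$ uniformly in $\ell$. Take $\lambda$ so small that $4s_\ell\le e^{-E_\ell}/2$ for all $\ell$. Then $p_0\le e^{-E_0}$, and Eq. (A4) gives inductively

$$p_\ell\le e^{-2E_\ell}+\tfrac12e^{-E_\ell}\le e^{-E_\ell}.\qquad\blacksquare$$

**Lemma 6.** *Consider a path of adjacent gates of $J$, all of level at most $\ell$, whose end centers are at distance at least $R_\ell$. Then one of its centers lies in a bad level-$\ell$ cube.*

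*Proof.* This is immediate if the path contains a level-$\ell$ gate, which covers $\ell=0$. Otherwise its steps have length at most $R=R_{\ell-1}$. Let $\rho$ denote distance from the first center.

For $0\le i<M_\ell/4$, take the first center with $\rho\ge(4i+2)R$, and the last earlier center with $\rho\le(4i+1)R$. The subpath between them stays in $4iR<\rho<(4i+3)R$, and its ends are at distance at least $R$. By induction, it has a center in a bad cube of level $\ell-1$.

Centers obtained for different $i$ are more than $R$ apart. They give $4^Dm_\ell$ distinct bad cubes, lying in at most $4^D$ cubes of level $\ell$. One of the latter contains at least $m_\ell$ of them and is bad. ∎

**Proof of Theorem 1.** Let $f(J)$ indicate that no level-$\ell_*$ cube meeting $A\cup B$ is bad. There are $O(r^D)$ such cubes, so Lemma 5 gives

$$\|1-f\|_w\le(1+p_{\ell_*})^{O(r^D)}-1\le\delta(r). \tag{A5}$$

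Fix $J$ with $f(J)=1$, and write $R=R_{\ell_*}$. Consider a path of adjacent gates of $J$ whose first support is within distance $r_0$ of $A$. We claim that all its gates have level at most $\ell_*$, and that all its centers are at distance less than $R$ from the first.

The first gate meets $A\cup B$. It therefore has level at most $\ell_*$, and its center is within $R$ of $A$. If the claim holds up to some gate, the next support meets $A^{+3R}\subseteq A\cup B$. Hence that gate also has level at most $\ell_*$, and its center lies in $A^{+3R}$. If this center were at distance at least $R$ from the first, Lemma 6 would contradict $f(J)=1$. The claim follows.

Let $X$ be the union of $A$ and the supports of all gates on such paths. Put $Y=X^{+r_0}\setminus X$, and let $Z$ be the rest. The claim gives $X\subseteq A^{+3R}$, so both $X\setminus A$ and $Y$ lie in $B$. By construction, every gate of $J$ lies inside $X$ or inside $Z$.

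Each $h_j$ is symmetric between the copies. Thus $h_J$ commutes with $F_X$, and it acts trivially on $Y$. Also $\langle b,b|F_A=\langle b,b|F_X$. By Eq. (2), $F_X$ fixes $\langle b_Y,b_Y|\Psi_0\otimes\Psi_0\rangle$. Together these give

$$\langle b,b|(1-F_A)\,h_J\,\Psi_0\otimes\Psi_0=0.$$

Hence $\|(1-F_A)\Xi[f]\|_B=0$. By Eqs. (A3) and (A5), $\|(1-F_A)\Xi[1]\|_B\le2\|1-f\|_w\le\delta(r)$. This is Eq. (A1). ∎

## Appendix B: Detailed derivation of the RBM representation

**Local steps.** Let $r\le L/12$. Partition $\Lambda$ into boxes $Q_1,\dots,Q_N$ with sides between $r$ and $2r$. Put

$$A_t=Q_t^{+r},\qquad B_t=Q_t^{+2r}\setminus A_t.$$

Color the boxes with $O(1)$ colors so that the sets $Q_t^{+2r}$ of one color are disjoint. Number the boxes color by color. Let $\Psi_t=U_{Q_1\cup\dots\cup Q_t}\Psi_0$, so that $\Psi_N=\Psi$.

By (F3), some unitary $W_t$ on $A_t$ satisfies $\|\Psi_t-W_t\Psi_{t-1}\|\le\delta(r)$. Apply Theorem 1 to $\Psi_{t-1}$ to obtain vectors $\alpha_{t,b}$, and set $\beta_{t,b}=W_t\alpha_{t,b}$. The contraction

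$$\overline M_t=\sum_b|\beta_{t,b}\rangle\langle\alpha_{t,b}|\otimes|b\rangle\langle b|$$

then obeys

$$\|\overline M_t\Psi_{t-1}-\Psi_t\|\le\delta(r). \tag{B1}$$

Move each of the unit vectors $\alpha_{t,b},\beta_{t,b}$ by $O(e^{-r})$ so that all their entries have modulus at least $e^{-O(r^D)}$. Equation (B1) still holds.

**Random classical moves.** Independently for each $t$ and $b$, draw a configuration $\sigma_t(b)$ of $A_t$ from the distribution $|\alpha_{t,b}|^2$. Split a configuration as $(a,b,z)$ over $A_t$, $B_t$ and the rest, and define

$$(M_t\xi)(a,b,z)=\frac{\beta_{t,b}(a)}{\alpha_{t,b}(\sigma_t(b))}\;\xi(\sigma_t(b),b,z).$$

Averaging over $\sigma_t$ gives two identities:

$$\mathbb E\,M_t=\overline M_t,\qquad \mathbb E\,M_t^\dagger M_t=1. \tag{B2}$$

Put $\Phi=M_N\cdots M_1\Psi_0$. Independence gives $\mathbb E\|\Phi\|^2=1$. Together with Eq. (B1), it also gives $\|\mathbb E\Phi-\Psi\|\le N\delta(r)$. Therefore

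$$\mathbb E\|\Phi-\Psi\|^2=2-2\,\mathrm{Re}\langle\Psi|\mathbb E\Phi\rangle\le n\,\delta(r). \tag{B3}$$

To evaluate $\Phi(v)$, start from $v$ and overwrite $A_t$ by $\sigma_t(b)$ for $t=N,\dots,1$. Each step contributes one amplitude ratio $f_t(v)$. Call the final configuration $\pi(v)$. This is Eq. (4).

Steps of one color act on disjoint sets, and there are $O(1)$ colors. So each $f_t$, and each bit of $\pi$, depends on a ball of radius $O(r)$. Moreover $\sum_t|\ln|f_t||=O(n)$.

If $\Psi_0$ is $\nu$-body flat, then $\Phi$ is a product of $O(n^\nu)$ functions of $O(r^D)$ bits each. If $\Psi_0$ is locally flat, there are $O(n)$ such functions.

**Proof of Theorem 2(a).** Put $\varepsilon'=(\varepsilon/n)^{C}$ with a large constant $C$. For $\alpha<1$, Eq. (B3) gives $r=O(\ln^{1/\alpha}(n/\varepsilon))$ and a realization with $\|\Phi-\Psi\|\le\varepsilon'$.

In the factors of $\Psi_0$, replace the value 0 by $\varepsilon'e^{-C'n}$ with $C'$ large. This moves $\Phi$ by at most $\varepsilon'$ and removes all its zeros. Take principal logarithms of the factors and expand each in Walsh functions:

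$$\Phi(v)=\prod_z\exp\bigl[c_z(-1)^{z\cdot v}\bigr].$$

There are $m\le n^\nu e^{O(r^D)}$ terms, with $|c_z|\le n^{O(1)}\ln(1/\varepsilon')$. Move each $c_z$ by at most $\varepsilon'/m$ so that $|\mathrm{Re}\,c_z|\ge\varepsilon'/m$. This changes $\Phi$ by $O(\varepsilon')$. Each term is now one hidden neuron of the parity type used in Ref. [4]:

$$e^{c(-1)^{z\cdot v}}=\cosh c\,\bigl(1+e^{\ln\tanh c+i\pi z\cdot v}\bigr).$$

The biases have modulus $O(\ln(m/\varepsilon'))$. Dropping the constants $\cosh c_z$ leaves an RBM of norm at least $\frac12e^{-\sum|c_z|}$. Its size is $n^{O(1)}e^{O(r^D)}$. Choosing $\alpha$ with $D/\alpha\le D+\eta$ gives the stated size and norm error.

For the relative entropy, note that $P_\Phi\ge e^{-T}$ everywhere, with $T=n^{O(1)}\ln(1/\varepsilon')$. The inequality $\ln x\le(1+\ln x)(1-1/x)$ for $x\ge1$ gives

$$\mathrm{KL}(P_\Psi\|P_\Phi)\le(1+T)\|P_\Psi-P_\Phi\|_1=O(T\varepsilon')\le\varepsilon.$$

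If the required $r$ exceeds $L/12$, then $n=O(r^D)$. In that case we raise the tiny entries of $\Psi$ in the same way and treat it as one function of $n$ bits.

Finally, suppose that $\Psi_0$ is a combination of $K$ flat states. Equation (4) splits into $K$ terms. Convert each as above, with accuracy $\varepsilon'e^{-O(n)}$, since its norm is at most $e^{O(n)}$. This adds only $O(n)$ to the bound on the biases.

The sum $\Phi$ may have zeros. Let $\Phi_1$ be one of the converted flat terms, without its coefficient. Choose $|\zeta|\le\varepsilon'/\max(1,\|\Phi_1\|)$ at distance at least $\varepsilon'e^{-O(n)}$ from all $2^n$ numbers $-\Phi(v)/\Phi_1(v)$. Then $\Phi+\zeta\Phi_1$ is still a combination of $K$ RBMs, and the relative entropy bound applies to it. ∎

**Proof of Theorem 2(b).** By Eq. (B2), $\mathcal N_t(\rho)=\mathbb E\,M_t\rho M_t^\dagger$ is a quantum channel on $Q_t^{+2r}$. Write $\psi_t=|\Psi_t\rangle\langle\Psi_t|$. Jensen's inequality and Eq. (B1) give

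$$\langle\Psi_t|\mathcal N_t(\psi_{t-1})|\Psi_t\rangle\ge|\langle\Psi_t|\overline M_t\Psi_{t-1}\rangle|^2\ge1-\delta(r).$$

Hence $\|\mathcal N_t(\psi_{t-1})-\psi_t\|_1\le\delta(r)$.

Let $\rho_t=\mathcal N_t\cdots\mathcal N_1(\psi_0)$, and let $Y_N$ be any ball of radius $r$. Going backwards, put $Y_{t-1}=Y_t\cup Q_t^{+2r}$ if these two sets meet, and $Y_{t-1}=Y_t$ otherwise. Because of the coloring, all the $Y_t$ lie in one ball of radius $O(r)$, and the first case occurs $O(1)$ times.

Let $e_t$ be the trace norm of $\rho_t-\psi_t$ reduced to $Y_t$, so $e_0=0$. In the first case, $e_t\le e_{t-1}+\delta(r)$. In the second case, $\mathcal N_t$ does not affect $Y_t$, and (F3) gives

$$e_t\le e_{t-1}+\delta(\mathrm{dist}(Q_t,Y_t)).$$

These distances exceed $2r$, and only $O(s^D)$ of them are at most $s$. Summing gives $e_N\le\delta(r)$.

The terms of $H$ with radius above $r$ have total norm at most $n\delta(r)$. It follows that

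$$\mathbb E\langle\Phi|H|\Phi\rangle=\mathrm{Tr}\,\rho_NH\le\langle\Psi|H|\Psi\rangle+n\delta(r).$$

Since $\mathbb E\|\Phi\|^2=1$, some nonzero realization has normalized energy at most the right side. Take $r=O(\ln^{1/\alpha}(1/\varepsilon))$ with $\delta(r)\le\varepsilon/2$. Convert this realization to an RBM as in (a), making the small modifications as small as needed. They do not affect the number of neurons, which is $e^{O(r^D)}$ per factor. The case $r>L/12$ is again immediate. ∎

## Appendix C: Derivation details for twisted quantum doubles

Triangulate the torus by adding parallel diagonals to the square lattice, and place $k$ qubits on each edge. Every twist of $\mathbb Z_2^k$ has a representative $(-1)^{T}$ with $T$ trilinear [25]. Let $d$ be the coboundary. For a $\mathbb Z_2^k$-valued function $\varphi$ on the vertices, put

$$I(\varphi)=\sum_{(ijl)}T(\varphi_i,\ \varphi_i+\varphi_j,\ \varphi_j+\varphi_l)=\int\varphi\cup d\varphi\cup d\varphi\pmod2,$$

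where the sum runs over the triangles with their vertices in branching order. The ground states of the model [23] are the functions supported on cocycles $u$ that satisfy

$$\Psi_0(u+dg)=(-1)^{I(\varphi+g)-I(\varphi)}\,\Psi_0(u) \tag{C1}$$

whenever $g$ is supported in a disk and $u=d\varphi$ on all triangles touching that disk. The sectors are the $4^k$ cohomology classes of $u$. By Eq. (C1), $|\Psi_0|$ is constant on each sector, and each sector carries at most one ground state.

**Exchange property.** Write the four configurations in Eq. (2) as $u$, $u+\xi$, $u+\xi'$ and $u+\xi+\xi'$, with $\xi$ supported in $X$ and $\xi'$ in $Z$. Choose $r_0$ so that no triangle meets both $X$ and $Z$. If either side of Eq. (2) is nonzero, all four configurations are then cocycles.

Write $\xi=dg$ with $g$ supported in a disk containing $X$. On a slightly larger disk, write $u=d\varphi$ and $\xi'=dg'$. Extend $\varphi$ and $g'$ arbitrarily. By Eq. (C1), it suffices to prove

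$$I(\varphi+g+g')-I(\varphi+g)-I(\varphi+g')+I(\varphi)=0.$$

The left side is a sum of terms $\int f_1\cup df_2\cup df_3$ in which both $g$ and $g'$ occur among the $f_i$. Summation by parts modulo 2 gives

$$\int f_1\cup df_2\cup df_3=\int df_1\cup f_2\cup df_3=\int df_1\cup df_2\cup f_3.$$

We can therefore place the two derivatives on $g$ and $g'$. No triangle meets the supports of both $dg$ and $dg'$, so every term vanishes.

**Flatness.** Choose linear maps $u\mapsto h$ and $u\mapsto\varphi$ such that $u=h+d\varphi$ on cocycles, where $h$ lies in a fixed complement of the coboundaries. Pass from $h$ to $u$ by switching on the bits of $\varphi$ one at a time.

For one such flip, the exponent in Eq. (C1) has degree at most two in the current edge variables, which are linear in $u$. Whether the flip occurs is also linear in $u$. Hence, on cocycles,

$$\Psi_0(u)=\Psi_0(h(u))\,(-1)^{c(u)},\qquad\deg c\le3.$$

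This is the cubic form exploited in Ref. [4]. Expand $h\mapsto\Psi_0(h)$ in its $4^k$ characters. Each cocycle constraint involves three bits, so we obtain a combination of $4^k$ orthonormal three-body flat states. The double semion has four ground states on the torus, so there $\Psi_0(h)$ is arbitrary and all four flat states are ground states.

## Appendix D: Derivation details of the lower bounds

**Lemma 7.** *Let $P,P'$ be distributions on $\{0,1\}^n$ such that*

$$\Bigl|\sum_v(P-P')(v)\,e^{it\cdot v}\Bigr|\le\gamma\qquad\text{for all }t\in\mathbb R^n.$$

*Then every RBM of size at most $S$ satisfies*

$$\mathrm{KL}(P\|P_\Phi)\ge\mathsf H(P')-\mathsf H(P)-O(S^4\gamma)-e^{-S}.$$

*Proof.* Write $\theta_j=x+iy$, where $x$ and $y$ are real affine functions of $v$ and $|x|\le2S^2$. Then

$$|1+e^{\theta_j}|^2=2e^x(\cosh x+\cos y).$$

In each factor of $F=|\Phi|^2$, replace $\cosh x$ by $\cosh\rho(x)=\cosh x+\zeta$, where $\rho>0$ and $0<\zeta\le1$. Call the result $\tilde F$. We have $\tilde F\ge F$ and $\sum_v(\tilde F-F)\le\zeta e^{O(S^3)}$. Since $\sum F\ge e^{-2S}$, the choice $\zeta=e^{-CS^3}$ ensures $\sum\tilde F\le(1+e^{-S})\sum F$.

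Gibbs' inequality gives $\ln\sum\tilde F\ge\mathsf H(P')+\mathbb E_{P'}\ln\tilde F$. Therefore

$$\mathrm{KL}(P\|P_\Phi)\ge\mathsf H(P')-\mathsf H(P)+\bigl(\mathbb E_{P'}-\mathbb E_P\bigr)\ln\tilde F-e^{-S}.$$

It remains to write $\ln\tilde F$ as a superposition of functions $e^{it\cdot v}$ with total absolute weight $O(S^4)$. One hidden neuron contributes

$$x+\rho(x)-2\sum_{l\ge1}\frac{(-1)^l}{l}\,e^{-l\rho(x)}\cos(ly).$$

We use the Carlson–Beurling inequality on the real line, $\|\hat g\|_1=O(\|g\|_2^{1/2}\|g'\|_2^{1/2})$.

We have $|\rho'|\le1$ and $\rho(x)\ge(|x|+\sqrt\zeta)/2$. For $g=e^{-l\rho}$, this gives $\|g\|_2^2\le2e^{-l\sqrt\zeta}/l$ and $\|g'\|_2\le l\|g\|_2$. Hence $\|\hat g\|_1=O(e^{-l\sqrt\zeta/2})$, and the series has total weight $O(\ln(1/\zeta))=O(S^3)$.

On $|x|\le2S^2$, the function $x+\rho(x)$ agrees with a 2-Lipschitz function supported on an interval of length $O(S^2)$. Its weight is $O(S^2)$. The visible biases are handled in the same way. Summing over at most $S$ neurons proves the lemma. ∎

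**Proof of Theorem 3.** Let $\ell$ be even, and put $N=\ell^D$ and $\theta=1/N$. Note that $4$ divides $N$. Place $\lfloor L/\ell\rfloor^D$ disjoint cubes of side $\ell$ in $\Lambda$. In each cube, choose a rooted nearest-neighbor spanning tree, with depths $d_y\le D\ell$.

Each site $y$ has three data qubits in $|+\rangle$. Their bits define a balanced sign

$$z_y=(-1)^{s_ys'_y+s''_y}.$$

Each site also has work qubits in $|0\rangle$, namely one "up" qubit and $2D$ "down" qubits, of which one is assigned to each child. A further qubit in $|0\rangle$ serves as a flag at the root and is idle elsewhere. Let $H_0$ pin this product state.

Apply two layers of gates. The first prepares a state proportional to $|00\rangle+\theta|11\rangle$ on each up qubit and the matching down qubit of the parent. At the root, the flag takes the place of the parent's qubit.

The second layer applies a gate $G_y$ to the work qubits at $y$, controlled by the data at $y$, with

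$$\langle0\cdots0|G_y\ \propto\ \langle0\cdots0|+\theta\sum_{\text{children }j}\langle\mathrm{up},\mathrm{down}_j|+\theta^{2(D\ell-d_y)+1}\,\tilde z_y\,\langle\mathrm{up}|.$$

The bras list the qubits equal to 1. We set $\tilde z_y=z_y+i$ at the root and $\tilde z_y=z_y$ elsewhere. The normalizing constant does not depend on the data.

All gates can be chosen within $O(\theta)$ of the identity. Conjugating $H_0$ by this circuit is therefore a finite-range perturbation of strength $O(\theta)$. Its ground state is the output of the circuit.

Let $*$ be the outcome in one cube in which the flag is 1 and all other non-data qubits are 0. Before the second layer, a configuration contributing to $*$ consists of a single occupied path from the root to some site $y$. Every such path has weight $\theta^{2D\ell+2}\tilde z_y$. The normalizing constants multiply to $(1+O(\theta^2))^{-O(N)}=\Theta(1)$. So the distribution $P_1$ of one cube satisfies

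$$P_1(s,*)=8^{-N}\kappa\,(1+Z^2),\qquad Z=\sum_yz_y,\qquad e^{-O(\ell\ln\ell)}\le\kappa\le1.$$

Let $\chi=\prod_yz_y$. For uniform data, $\mathbb E\chi=0$ and $\mathbb E[\chi e^{itZ}]=(i\sin t)^N=\sin^Nt$. Using $\ln(1+Z^2)=2\int_0^\infty e^{-t}(1-\cos tZ)\,dt/t$, we find

$$\mathcal I:=-\mathbb E[\chi\ln(1+Z^2)]=2\int_0^\infty e^{-t}\sin^Nt\,\frac{dt}t,\qquad \frac c{\sqrt N}\le\mathcal I\le2.$$

The lower bound comes from the interval $|t-\pi/2|\le N^{-1/2}$.

Define $P'_1$ by adding $\Delta=8^{-N}h\chi$ on the outcomes $(s,*)$, with $h=\kappa\mathcal I/2\le\kappa$. This is a probability distribution. Since $\mathrm{KL}(P'_1\|P_1)\le\sum\Delta^2/P_1\le h^2/\kappa$,

$$\mathsf H(P_1')-\mathsf H(P_1)=-\sum\Delta\ln P_1-\mathrm{KL}(P'_1\|P_1)\ge h\mathcal I-\frac{h^2}\kappa=\frac{\kappa\mathcal I^2}4.$$

The sign $(-1)^{ss'+s''}$ is not a product of single-bit phases. By compactness, its correlation with every such product is at most some $\rho_0<1$. Hence the characteristic functions of $P_1$ and $P_1'$ differ by at most $\rho_0^N$.

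Take $\ell$ close to $c\ln n/\ln\ln n$, with $c$ so small that $\kappa\mathcal I^2/4\ge n^{-1/4}$. Let $P$ be the ground-state distribution, and let $P'$ replace $P_1$ by $P'_1$ in every cube. Then

$$\mathsf H(P')-\mathsf H(P)\ge n^{3/4-o(1)},\qquad\gamma\le n\rho_0^N.$$

By Lemma 7, error at most $\sqrt n$ forces $S^4\ge\rho_0^{-N}/n$ for large $n$. Since $D\ge2$, we have $N\gg\ln n$, and so $S\ge e^{c\ell^D}$. ∎

**Proof of Theorem 4.** On each edge qubit and its two idle qubits, apply three operations: a Toffoli gate controlled by the idle qubits, a small nonzero rotation of each idle qubit about the $y$ axis, and the same Toffoli gate. Let $\mathcal U$ be the product of these three-qubit unitaries. Each is close to the identity, so the perturbation has finite range and strength as small as desired.

The measurement distribution $P$ of $\mathcal U\Psi_0$ has a simple description. Draw a cocycle $u$ from $|\Psi_0|^2$. Draw independent biased bits $a_e,a'_e$ for each edge qubit $e$. Output $(u_e+a_ea'_e,\ a_e,\ a'_e)$.

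Define $P'$ in the same way, but with $u$ uniform over all cocycles. The output determines $u$, and all sectors have the same cardinality. Thus

$$\mathsf H(P')-\mathsf H(P)=k\ln4-\mathsf H(p).$$

By Lemma 7, it remains to show $\gamma\le e^{-\Omega(L)}$.

Expand $p$ in characters of the sector, and average a product of single-bit phases over the bits $a_e,a'_e$. It then suffices to bound

$$\mathbb E_u\Bigl[\chi(u)\prod_eg_e(u_e)\Bigr], \tag{D1}$$

where $u$ is a uniform cocycle, $\chi$ is a nontrivial character of its sector, and

$$g_e(u_e)=\mathbb E_{a,a'}\,e^{it(u_e\oplus aa')+it'a+it''a'}.$$

The real numbers $t,t',t''$ may depend on $e$. We have $|g_e|\le1$. The $k$ components of $u$ are independent, so we may keep one component on which $\chi$ is nontrivial.

Let $\rho=\max_{t',t''}|\mathbb E(-1)^{aa'}e^{it'a+it''a'}|$. As before, $\rho<1$. Write $g_e(u_e)=\hat g_e(0)+\hat g_e(1)(-1)^{u_e}$. Parseval's identity for the single-bit function $e^{itv}$ gives

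$$|\hat g_e(0)|^2+\rho^{-2}|\hat g_e(1)|^2\le1. \tag{D2}$$

Let $C_i$ consist of the horizontal and diagonal edges in column $i$. They form a zigzag cycle of length $2L$, and flipping all of them preserves the cocycle condition. After exchanging rows and columns if necessary, this flip changes the sign of $\chi$.

Choose $\lfloor L/2\rfloor$ vertex-disjoint columns, and put $G_i=\prod_{e\in C_i}g_e$. Averaging over their flips replaces each $G_i$ by its odd part $G_i^-$, the sum of its Walsh terms of odd degree. Thus the modulus of (D1) is at most $\mathbb E\prod_i|G_i^-|$.

Within one sector, $u=h+d\varphi$ with $\varphi$ uniform. The restrictions of $u$ to the chosen cycles are therefore independent, and each is uniform subject to one parity constraint. Under this law, Walsh functions of degree below $L$ are orthonormal. The law also has density at most 2 with respect to the uniform one.

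By Eq. (D2), $\sum_z\rho^{-2|z|}|\hat G_i(z)|^2\le1$. Splitting $G_i^-$ at degree $L$ bounds its $L^2$ norm by $\rho+\sqrt2\rho^L$. Hence (D1) has modulus at most

$$(\rho+\sqrt2\rho^L)^{\lfloor L/2\rfloor}=e^{-\Omega(L)}.$$

There are fewer than $4^k$ nontrivial characters, each with coefficient of modulus at most 1. So $\gamma\le e^{-\Omega(L)}$, and Lemma 7 proves the theorem. ∎
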